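# Minimax estimation of the total persistence of smooth regression curves and their derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total persistence of order $p$ of a function is the $\ell_p$-norm of the lengths of its bars. For a regression function and its derivatives, versions of this quantity measure the departure from monotonicity, convexity and unimodality. We study how accurately it can be estimated. The design is equispaced or uniform, the errors are Gaussian with known variance, and the regression function lies in a known Hölder ball of smoothness $s>r+1$, where $r$ is the order of the derivative. Put $\gamma=(s-r-1/p)/(2s+1)$ and $p_*=(4s+1)/(s+r+1)$. For $1\le p<p_*$, the minimax rate is exactly $(\log n/n)^{\gamma}/\log n$. For $p_*\le p<\infty$, it is $n^{-\gamma}(\log n)^{-2/p}$, up to powers of $\log\log n$. The second regime arises because the birth of a bar is a maximum over a long window, and it is governed by the approximate degree of the Boolean OR function. As a by-product, we obtain the exact minimax rate for the $L_1$-norm over Hölder balls in Gaussian white noise, closing the logarithmic gap left by Lepski, Nemirovski and Spokoiny.

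**Keywords:** Topological data analysis, Persistent homology, Total persistence, Non-parametric regression, Non-smooth functionals, Monotonicity, Convexity, Modality.

## 1 Introduction

Kumar and Dhar [14] proposed to read the shape of a regression curve from the persistent homology of the super-level sets of its derivative. For instance, a second bar in the barcode of the derivative rules out convexity. Building on [2], they estimate the barcode and call a bar significant when its length exceeds a threshold. They name higher derivatives as a direction for further work.

Much of the related statistical theory concerns the bottleneck distance. Confidence sets were constructed in [10], and rates of convergence for noisy signals were obtained in [5] and [12]. Over Hölder balls, the optimal bottleneck rate is the rate for estimating the function in the sup-norm. A procedure of this kind discards all bars below the noise level, however many there are. The standard summary that takes every bar into account is the total persistence [8]. We ask how accurately it can be recovered from noisy data.

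Total persistence is a non-smooth functional, and the closest statistical results concern $L_q$-norms. Lepski, Nemirovski and Spokoiny [15] showed that the minimax rate for the $L_1$-norm over a Hölder ball lies between $(n\log n)^{-s/(2s+1)}/\log n$ and $(n\log n)^{-s/(2s+1)}$. Cai and Low [7] solved the analogous problem for a Gaussian sequence. Han, Jiao and Mukherjee [11] proved that the upper bound of [15] is sharp over Besov balls with a finite integrability index. Juditsky and Nemirovski [13] treated $L_q$-distances to the cones of positive, monotone and convex functions, up to logarithmic factors. The sharp results in [7] and [11] are for additive functionals. For $p>1$, total persistence is not additive, since the birth and the death of a bar may occur far apart.

### 1.1 Contribution

We consider Gaussian regression over a Hölder ball of smoothness $s>r+1$. For every derivative order $r$ and every finite $p\ge1$, Theorem 3.1 identifies both the power of $n$ and the power of $\log n$ in the minimax rate for total persistence. The rate changes form at an explicit exponent $p_*\in(2,4)$. Below $p_*$ our bounds match up to constants, and from $p_*$ onwards they match up to powers of $\log\log n$.

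The argument for $p=1$ also gives the exact rate in the $L_1$-problem of [15] (Theorem 3.2). This rate is strictly faster than the one found in [11] for Besov balls.

### 1.2 Challenges

The known method, due to [15], approximates the functional by a polynomial of degree about $\log n$ and estimates that polynomial without bias. Two obstacles appear here.

First, a single bandwidth does not exploit the boundedness of the fine-scale coefficients of a Hölder function. We use all resolutions at once, with degrees that decrease geometrically. The polynomials come from Taylor expansions of a band-limited density, a device related to the one used for moment comparisons in [18].

Second, the pairing of births with deaths involves many variables. We write total persistence as a sum of gluing terms over dyadic intervals. A gluing term over $K$ cells depends on the first cell that leaves a given band. It can therefore be approximated by terms involving only about $\sqrt K$ cells, using the Chebyshev approximation of OR due to Nisan and Szegedy [17].

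To show that this square root cannot be improved, we nest one pair of moment-matched priors inside another. This is a statistical version of the composition of dual polynomials in [6, 19].

### 1.3 Outline

Section 2 defines the functionals, and Section 3 states the model and the main results. Section 4 gives the consequences for inference on shape, and Section 5 concludes. All proofs are in the appendix, Section 6.

## 2 Preliminaries

### 2.1 Persistent homology

Let $g:[0,1]\to\mathbb R$ be continuous and of bounded variation, and let $D_t=\{x:g(x)\ge t\}$. As $t$ decreases, components of $D_t$ appear and merge, and the younger component dies at each merger. The barcode of $H_0(D_t)$ records these births and deaths. As in [14], the oldest bar is taken to be $[\min g,\max g]$.

We use only the following property. For $c\ge0$ and almost every $t>\min g$, the number of bars containing $[t,t+c]$ equals the number of components of $D_t$ that meet $D_{t+c}$.

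The *anchored barcode* is the barcode of the relative homology $H_0(D_t\cup\{1\},\{1\})$. It has the same property, except that the component containing the point $1$ is not counted.

### 2.2 Total persistence

**Definition 2.1 (Total persistence).** Let $1\le p<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the lengths of the bars of $g$. Define
$$\mathrm{Pers}_p(g)=\Big(\sum_{i\ge1}\lambda_i^p\Big)^{1/p},\qquad \mathrm{Pers}^{\circ}_p(g)=\Big(\sum_{i\ge2}\lambda_i^p\Big)^{1/p}.$$
Let $\mathrm{Pers}^{\downarrow}_p(g)$ be the $\ell_p$-norm of the lengths in the anchored barcode.

Note that $\mathrm{Pers}_p^\circ(g)=0$ exactly when $g$ is unimodal, and $\mathrm{Pers}_p^\downarrow(g)=0$ exactly when $g$ is non-decreasing. In particular, $\mathrm{Pers}_p^\downarrow(m')=0$ exactly when $m$ is convex.

## 3 Problem formulation and main results

Consider the model
$$Y_i=m(X_i)+u_i,\qquad i=1,\dots,n,$$
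and fix an integer $r\ge0$. We make two assumptions.

**A.1** The errors $u_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. Either $X_i=i/n$, or the $X_i$ are independent, uniform on $[0,1]$ and independent of the errors.

**A.2** The function $m$ belongs to the Hölder ball $\Sigma(s,L)$, where $s>r+1$ and $L>0$ are known. That is, if $q$ is the largest integer smaller than $s$, then $m,\dots,m^{(q)}$ are bounded by $L$ and $|m^{(q)}(x)-m^{(q)}(y)|\le L|x-y|^{s-q}$.

For a functional $T$ and a level $\alpha\in(0,1/2)$, define
$$\mathcal R_n(T)=\inf\Big\{\varepsilon>0:\ \inf_{\hat T}\sup_{m\in\Sigma(s,L)}\mathbb P_m\big(|\hat T-T(m)|>\varepsilon\big)<\alpha\Big\}.$$
The inner infimum is over all estimators, possibly randomized. Put
$$\gamma=\frac{s-r-1/p}{2s+1},\qquad p_*=\frac{4s+1}{s+r+1}\in(2,4).$$

**Theorem 3.1.** *Assume A.1 and A.2. Let $T(m)$ be any one of $\mathrm{Pers}_p(m^{(r)})$, $\mathrm{Pers}^\circ_p(m^{(r)})$ and $\mathrm{Pers}^\downarrow_p(m^{(r)})$. There are constants $c,C>0$, depending only on $r,s,p,L,\sigma,\alpha$, such that the following holds for all large $n$.*

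*(i) If $1\le p<p_*$, then*
$$\frac{c}{\log n}\Big(\frac{\log n}{n}\Big)^{\gamma}\le\mathcal R_n(T)\le\frac{C}{\log n}\Big(\frac{\log n}{n}\Big)^{\gamma}.$$

*(ii) If $p_*\le p<\infty$, then*
$$\frac{c\,(\log\log n)^{-2}}{n^{\gamma}(\log n)^{2/p}}\le\mathcal R_n(T)\le\frac{C\,(\log\log n)^{C}}{n^{\gamma}(\log n)^{2/p}}.$$

In both cases the power of $1/\log n$ is $\min(1-\gamma,\,2/p)$. The two expressions agree at $p=p_*$.

**Theorem 3.2.** *In the model $dY=m\,dx+n^{-1/2}dW$ on $[0,1]$, for every $s>0$ and $L>0$,*
$$\inf_{\hat T}\sup_{m\in\Sigma(s,L)}\mathbb E_m\Big|\hat T-\int_0^1|m|\Big|\asymp\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}.$$

We sketch the proof of Theorem 3.1. Let $h_+\asymp(\log n/n)^{1/(2s+1)}$. A gluing term over an interval of length $h_+$ can be estimated with the bias that a perturbation of $m^{(r)}$ of size $h_+^{s-r}/\log n$ would cause. Over an interval $2^j$ times longer, this size grows by about $2^{j/p_*}$, until it reaches the pointwise noise level. There are $2^j$ times fewer such intervals, which gains a factor $2^{-j/p}$ in the $\ell_p$-norm. Hence short windows dominate when $p<p_*$, and long windows dominate when $p>p_*$. Each lower bound places the uncertainty at the dominating scale.

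**Remark 3.1.** For comparison, a plug-in estimator with bandwidth $h$ perturbs about $1/h$ bars, each by about $h^{s-r}+(nh^{2r+1})^{-1/2}$. This heuristic suggests the rate $n^{-\gamma}$. Theorem 3.1 shows that the minimax rate is faster for every finite $p$.

## 4 Statistical significance of structures

Assume A.1 and A.2, and let $\varepsilon_n$ be twice the upper bound in Theorem 3.1. For large $n$, there is an estimator $\hat T$ such that $[\hat T-\varepsilon_n,\hat T+\varepsilon_n]$ covers $T(m)$ with probability at least $1-\alpha$, uniformly over $\Sigma(s,L)$.

Rejecting when $\hat T>\varepsilon_n$ gives a test of $T(m)=0$ at level $\alpha$. Its power is at least $1-\alpha$ whenever $T(m)>2\varepsilon_n$. The structures studied in [14] correspond to the following choices.

| Null hypothesis | Functional | Smoothness needed |
|---|---|---|
| $m$ is non-decreasing | $\mathrm{Pers}^\downarrow_p(m)$ | $s>1$ |
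| $m$ is convex | $\mathrm{Pers}^\downarrow_p(m')$ | $s>2$ |
| $m$ is unimodal | $\mathrm{Pers}^\circ_p(m)$ | $s>1$ |

Suppose that $m^{(r)}$ has about $1/h$ bars of length $h^{s-r}$, so that $T(m)\asymp h^{s-r-1/p}$. Since $\varepsilon_n=o(n^{-\gamma})$, the relative error of $\hat T$ tends to zero for some $h=o(n^{-1/(2s+1)})$. The bars are then measured accurately in aggregate, although each is shorter than the pointwise noise level $n^{-(s-r)/(2s+1)}$. Our lower bounds concern estimation, and we do not claim that these tests are optimal.

## 5 Conclusion

We have found the minimax rate for the total persistence of a smooth regression curve and of its derivatives. The rate is exact for $p<p_*$ and is determined up to powers of $\log\log n$ for $p\ge p_*$. For small $p$ the difficulty is the corner of the absolute value. For large $p$ it is the search for the highest point of a long plateau.

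The estimator uses the Gaussian law of the errors and the values of $\sigma$, $s$ and $L$. It is designed to establish the rate, and we have not studied it numerically. The iterated logarithms in Theorem 3.1(ii), the range $r+1/p<s\le r+1$, adaptation, and the case of several regressors are not settled here.

## 6 Appendix

### 6.1 Notations and standard facts

Write $g=m^{(r)}$ and $\beta=s-r>1$. Constants $c,C$ may change from line to line and depend only on the fixed parameters. Dyadic intervals are half-open. We write $\mathrm{osc}_I$ and $\mathrm{TV}_I$ for oscillation and total variation on $I$. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We use four known facts.

**(F1)** Over a Hölder ball of smoothness greater than $1/2$, the Le Cam distance between the model in A.1 and the model $dY=m\,dx+\sigma n^{-1/2}dW$ tends to zero [3, 4].

**(F2)** Let $E_M(\Gamma)$ be the error of best uniform approximation of $\Gamma\in C[-1,1]$ by polynomials of degree at most $M$. Then $E_M(|x|)\ge c/M$, and $E_M(\Gamma)=o(1/M)$ if $\Gamma\in C^1$ [9]. There are two probability measures on $[-1,1]$ with equal moments up to order $M$ under which the means of $\Gamma$ differ by $2E_M(\Gamma)$ [7, 15].

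**(F3)** If $P$ has degree at most $M$ and $|P|\le1$ on $[-1,1]$, then $|P(x)|\le T_M(|x|)$ for $|x|\ge1$, where $T_M$ is the Chebyshev polynomial [9]. For $x\ge1$, $T_M(x)$ lies between $\frac12(x+\sqrt{x^2-1})^M$ and twice that number.

**(F4)** If $\varrho\in L_1(\mathbb R)$ has Fourier transform supported in $[-1,1]$, then $\int|\varrho^{(j)}|\le\int|\varrho|$ for all $j$ (Bernstein's inequality).

By (F1), it suffices to work in the white noise model. There we bound the expected error from above, and we show that the error exceeds the stated lower bound with probability at least $1/2-o(1)$.

Adding independent Brownian motions splits the observation into three independent copies with a larger noise level. After multiplying $n$ by a constant, we may assume that each copy has noise level $n^{-1/2}$.

### 6.2 Crossings and gluing terms

Let $A$ be an interval or a finite subset of $\mathbb R$. Let $f:A\to\mathbb R$ have bounded variation and finitely many discontinuities. Given $t\in\mathbb R$ and $c\ge0$, call $x$ *high* if $f(x)>t+c$ and *low* if $f(x)<t$.

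Let $U_A(t,c)$ be the supremum of the number of pairs in a chain $x_1<y_1<x_2<y_2<\cdots$ with all $x_i$ high and all $y_i$ low. Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,x])=px^{p-1}$; for $p=1$ it is the unit mass at $0$. Then $x^p=\int(x-c)_+\,\mu(dc)$. Define
$$V_A(f,c)=\int U_A(t,c)\,dt,\qquad Q_A(f)^p=\int V_A(f,c)\,\mu(dc),\qquad \Delta_A(f)=\sup_{x\le y}\big(f(x)-f(y)\big).$$
All three are zero if $A$ is empty. The quantity $V_A$ is the downward truncated variation; see [16].

For continuous $g$, $U_{[0,1]}(t,c)$ counts the components of $D_t$ that contain a high point and do not contain $1$. A bar of length $\lambda$ contains $[t,t+c]$ for a set of $t$ of measure $(\lambda-c)_+$. Therefore
$$Q_{[0,1]}(g)=\mathrm{Pers}^\downarrow_p(g).\tag{6.1}$$

**Lemma 6.1.** *(a) If the domain is split into non-empty sets $A$ and $B$, with $A$ to the left of $B$, then $V_{A\cup B}=V_A+V_B+(a-b)_+$, where*
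$$a=\sup_{x\in A}\min\Big(f(x)-c,\inf_{x'\in A,\,x'\ge x}f(x')\Big),\qquad b=\inf_{y\in B}\max\Big(f(y),\sup_{y'\in B,\,y'\le y}f(y')-c\Big).$$

*(b) $|V_A(f,c)-V_A(\bar f,c)|\le \mathrm{TV}_A(f-\bar f)$.*

*(c) $V_A(f,c)=0$ for $c\ge\Delta_A(f)$. For disjoint subintervals $A_j$ of $A$, we have $\sum_j\Delta_{A_j}(f)^p\le Q_A(f)^p$.*

*Proof.* When $U$ is finite, the high and low points form finitely many alternating runs, and $U$ counts the high runs followed by a low run. Thus $U_{A\cup B}-U_A-U_B$ is the indicator that the last run of $A$ is high and the first run of $B$ is low. The first event holds for $t<a$ and fails for $t>a$. The second holds for $t>b$ and fails for $t<b$. This proves (a) whenever $U$ is finite for almost every $t$, and in particular on finite sets.

On a finite set, $\bar f-f$ is a constant plus a sum of step functions whose absolute jumps add up to its total variation. A constant does not change $V$. By (a), a step of size $\varepsilon$ changes $V$ by at most $|\varepsilon|$. This gives (b) on finite sets. For an interval, exhaust a countable dense subset containing the discontinuities and use monotone convergence. Taking $\bar f=0$ shows that $U$ is finite for almost every $t$, which completes (a).

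The first claim in (c) is immediate. The second follows from the superadditivity of $V$ and from $V_{A_j}(f,c)\ge(\Delta_{A_j}(f)-c)_+$. ∎

Fix an interval $E\subset[0,1]$ and a dyadic length $w$. For a dyadic interval $I$ with halves $I_1,I_2$, put
$$F_I(f)=\begin{cases}Q_{I\cap E}(f)^p,&|I|=w,\\ Q_{I\cap E}(f)^p-Q_{I_1\cap E}(f)^p-Q_{I_2\cap E}(f)^p,&|I|>w.\end{cases}$$
The sum of these terms telescopes. Since $g$ is continuous, omitting the point $1$ has no effect, and so
$$Q_E(g)^p=\sum_{|I|\ge w}F_I(g).\tag{6.2}$$

Let $\|f\|_I=\mathrm{TV}_I(f)$ if $|I|=w$, and $\|f\|_I=\mathrm{osc}_I(f)$ otherwise. Call a functional $\Phi$ of functions on $I$ *regular* if
$$|\Phi(f)-\Phi(\bar f)|\le C\|f-\bar f\|_I\,\big(\Delta_{I\cap E}(f)+\|f-\bar f\|_I\big)^{p-1}.$$
Every $F_I$ is regular by Lemma 6.1, because both $a-b$ and $\Delta$ change by at most $\mathrm{osc}_I(f-\bar f)$. No constant below depends on $E$ or $w$.

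When $I$ is cut into cells, we say that $\Phi$ has *order* $d$ if it is a sum of functionals, each depending on the restriction of $f$ to at most $d$ cells.

**Lemma 6.2.** *Let $|I|>w$. Cut $I$ into $K\ge2$ equal dyadic cells, and put $\tau=1+\log K$. Then*
$$F_I=\Phi_1+K^{-p(2s+1)}\Phi_2,$$
*where $\Phi_1$ and $\Phi_2$ are regular and $\Phi_1$ has order at most $C\tau\sqrt K$.*

*Proof.* Only points of $E$ are considered. If either half of $I$ misses $E$, then $F_I=0$. Otherwise fix $(t,c)$. Label each cell of $I_1$ high or low according to its last run, and each cell of $I_2$ according to its first run. A cell with no run is labelled empty.

The indicator that the last run of $I_1$ is high equals
$$\sum_{J\subset I_1}\mathbf 1\{J\text{ is high}\}\,\mathbf 1\{N_J=0\},$$
where $N_J$ counts the non-empty cells of $I_1$ to the right of $J$. There is a symmetric formula for the indicator that the first run of $I_2$ is low. By the proof of Lemma 6.1, $F_I$ is the integral of the product of these two sums against $dt\,\mu(dc)$.

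Define $\Phi_1$ by replacing each $\mathbf 1\{N=0\}$ with
$$P(N)=\frac{T_M\big(1+2(1-N)/K\big)}{T_M(1+2/K)},\qquad M=\big\lceil(2+p(2s+1))\,\tau\sqrt K\big\rceil.$$
We have $P(0)=1$, and by (F3), $|P(N)|\le2e^{-M/\sqrt K}$ for $1\le N\le K$.

Each monomial in the expanded product involves at most $2M+2$ cells. It requires a high cell in $I_1$ and a low cell in $I_2$. Hence it vanishes unless $c<\Delta_{I\cap E}(f)$ and $\inf f<t<\sup f$, so it is integrable. Thus $\Phi_1$ has order $2M+2$.

The integrand of $F_I-\Phi_1$ is a function of the labels. It is bounded by $CKe^{-M/\sqrt K}$ and vanishes for $c\ge\Delta_{I\cap E}(f)$.

For almost every $t$, the label of a cell is determined by comparing $t$ with three numbers computed on that cell: $\sup f-c$, $\inf f$, and the number $a$ or $b$ of Lemma 6.1. Each moves by at most $\sup|f-\bar f|$ when $f$ is replaced by $\bar f$. So, for each $c$, all labels agree outside a set of $t$ of measure $3K\sup|f-\bar f|$.

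Both functionals are unchanged by adding a constant to $f$, so we may assume $\sup|f-\bar f|\le\|f-\bar f\|_I$. It follows that $F_I-\Phi_1$ satisfies the regularity inequality with constant $CK^2e^{-M/\sqrt K}\le CK^{-p(2s+1)}$. Since $F_I$ is regular, so is $\Phi_1$. ∎

### 6.3 Estimation of a regular functional

Write $k(h)=nh^{2s+1}$ and
$$[\varepsilon]_I=\varepsilon\,\big(\Delta_{I\cap E}(g)+\varepsilon\big)^{p-1}.$$
Note that $[x\varepsilon]_I\le x^p[\varepsilon]_I$ for $x\ge1$.

**Lemma 6.3.** *Let $|I|=H\ge w$, and let $h$ be a dyadic length with $k=k(h)\ge1$. The cells are the dyadic intervals of length $h$ that meet $I$. Put*
$$K=\max(1,H/h),\qquad \tau=1+\log K,\qquad \delta=\min(H,h)\,h^{\beta-1}/k.$$
*If $H=w$, assume that $H\le h$ and $H^\beta\le\delta$. Let $\Phi$ be regular and of order $d\ge1$. Then there is an estimator $\hat\Phi$, using only the first two copies of the data on these cells, such that for all $m\in\Sigma(s,L)$,*
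$$|\mathbb E\hat\Phi-\Phi(g)|\le C[\tau^2\delta]_I,\qquad \|\hat\Phi-\Phi(g)\|_2\le e^{C\tau dk}\,[\delta]_I.$$

*Proof.* **Step 1: Coefficients.** On each cell we use the orthonormal basis of [1]. The functions of depth $0$ span the polynomials of degree less than $s$. Those of depth $i\ge1$ are supported on dyadic intervals of length $2h_i$, where $h_i=2^{-i}h$. They are polynomial on each half of their support and orthogonal to all polynomials of degree less than $s$.

Multiply each function of depth $i$ by $h_i^{r+1/2}$ and call the result $\chi_e$. Keep only those whose support meets $I$. By Taylor's formula, with derivatives taken piecewise,
$$g=\sum_e\theta_e\chi_e^{(r)}\ \text{ uniformly on }I,\qquad |\theta_e|\le Ch_i^\beta\ \text{ at depth } i\ge1.$$
Each copy of the data gives independent Gaussian observations of the $\theta_e$, with standard deviation $h_i^\beta k(h_i)^{-1/2}$ at depth $i$.

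Put $\omega_i=\min(1,H/h_i)$. If $h_i\ge H$, then $I$ lies in a single polynomial piece. Together with the bounded overlap of the supports, this gives
$$\Big\|\sum_{e\text{ of depth }i}c_e\chi_e^{(r)}\Big\|_I\le C\omega_i\max_e|c_e|,\tag{6.3}$$
except when $H=w$ and $h_i<H$. In that case, all such depths together contribute at most $C\sum_{h_i<H}(H/h_i)h_i^\beta\le C\delta$ to the variation of $g$ on $I$.

Let $A_i=\omega_ih_i^\beta/\delta$. Let $n_i\le C\max(1,\min(H,h)/h_i)$ be the number of indices of depth $i$ in one cell. Direct calculation gives
$$A_0=k,\qquad 2^{-\beta}\le A_{i+1}/A_i\le2^{-(\beta-1)},\qquad n_iA_i\le Ck\,2^{-i(\beta-1)}.\tag{6.4}$$
We *retain* the depths with $A_i\ge1$. Inequality (6.3) holds for all of them, and at most $CKk$ indices are retained. By (6.3) and (6.4), the remaining part of $g$ has $\|\cdot\|_I\le C\delta$. From now on, all indices are retained ones.

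Put
$$B_i=(1+i)^4A_i,\qquad \delta_i=\frac{\delta}{\omega_i(1+i)^4}=\frac{h_i^\beta}{B_i},\qquad M_i=\lceil C_0\tau B_i\rceil,$$
where $C_0$ is a large constant. Since $A_i\ge\max(1,k2^{-i\beta})$, (6.4) implies
$$c(1+\log k)\le B_i\le Ck,\qquad \sum_in_i(1+i)M_i\le C\tau k.\tag{6.5}$$

At depth $0$, let $\tilde\theta_e$ be the observation of $\theta_e$ in the first copy. At other depths, let $\tilde\theta_e=0$. Set $x_e=(\theta_e-\tilde\theta_e)/\delta_i$. At depth $0$ we have $x_e=\sqrt k\,\xi_e$, with independent standard normal $\xi_e$. At other depths, $x_e$ is deterministic and $|x_e|\le CB_i$.

Given the first copy, the second provides independent observations $X_e\sim N(x_e,v_i^2)$, where
$$v_i=B_i\,2^{i(s+1/2)}k^{-1/2}\le C\,2^{i(s+1/2)}\sqrt{B_i}.$$

**Step 2: The estimator.** Let $\varrho$ be the probability density proportional to $\prod_{j\ge1}\mathrm{sinc}^2\big(z/(6j^{3/2})\big)$, where $\mathrm{sinc}\,z=\sin z/z$. Its Fourier transform is supported in $[-1,1]$, and $\varrho(z)\le C\exp(-c|z|^{2/3})$.

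Let $\hat x_{e,j}$ be the mean of $(X_e+\mathrm i\,v_i\xi')^j$ over an auxiliary standard normal $\xi'$. This Hermite polynomial has conditional expectation $x_e^j$ given the first copy. Define
$$\hat\varrho_e(z)=\sum_{j<M_i}\frac{(-1)^j\hat x_{e,j}}{j!}\,\varrho^{(j)}(z).$$
It is a signed density with integral $1$.

Choose $Z=Ck\ge k$ so that $|x_e|\le Z$ at all positive depths. Let $\bar z$ denote $z$ clipped to $[-Z,Z]$. Put
$$f_z=\sum_e(\tilde\theta_e+\delta_i\bar z_e)\,\chi_e^{(r)},\qquad \Psi(z)=\Phi(f_z)-\Phi(f_0),$$
and define
$$\hat\Phi=\Phi(f_0)+\int\Psi(z)\prod_e\hat\varrho_e(z_e)\,dz.$$

By (6.3) and (6.4), $\|f_z-f_0\|_I\le Ck\delta$ and $\|f_0-g\|_I\le Ck\delta(1+\max_e|\xi_e|)$. With $S=\sup_z|\Psi(z)|$, regularity therefore gives
$$\|S\|_4+\|\Phi(f_0)-\Phi(g)\|_2\le C(Kk)^p[\delta]_I.\tag{6.6}$$

**Step 3: Bias.** Given the first copy, the mean of $\hat\varrho_e$ is the Taylor polynomial of $\varrho(\cdot-x_e)$ in the variable $x_e$. By (F4), the two differ in $L_1$ by at most $\varepsilon_e=|x_e|^{M_i}/M_i!$.

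For large $C_0$, we have $\|\varepsilon_e\|_2\le e^{-M_i}$. At positive depths this follows from $|x_e|\le CB_i$. At depth $0$ it follows from $\mathbb E\varepsilon_e^2\le(2k)^{M_0}/M_0!$.

The two product densities differ in $L_1$ by at most $\prod_e(1+\varepsilon_e)-1$. The $\varepsilon_e$ are independent, there are at most $CKk$ of them, and $M_i\ge cC_0(1+\log(Kk))$ by (6.5). Hence, for large $C_0$,
$$\Big\|\prod_e(1+\varepsilon_e)-1\Big\|_2\le\prod_e(1+e^{-M_i})-1\le(Kk)^{-p}.$$
By (6.6) and the Cauchy–Schwarz inequality,
$$|\mathbb E\hat\Phi-\mathbb E\Phi(f_{x+\zeta})|\le C[\delta]_I,$$
where the $\zeta_e$ have density $\varrho$ and are independent of each other and of the data.

The clipped value of $x_e+\zeta_e$ differs from $x_e$ by at most $R_e=|\zeta_e|+(|x_e|-Z)_+$. Since $\mathbb P(\sqrt k|\xi_e|>k+y)\le2e^{-y}$, we have $\mathbb E\exp\sqrt{R_e}\le C$. There are at most $CK2^i$ indices of depth $i$, so the maximum of the $R_e$ over them has $L_p$-norm at most $C(\tau+i)^2$.

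By (6.3), the $L_p$-norm of $\|f_{x+\zeta}-g\|_I$ is at most
$$C\delta+C\delta\sum_i\frac{(\tau+i)^2}{(1+i)^4}\le C\tau^2\delta.$$
Regularity and Hölder's inequality now give the bound on the bias.

**Step 4: Second moment.** Gaussian moment bounds give $\|\hat x_{e,j}\|_4\le(CB_i+Cv_i\sqrt j)^j$. Hence, for $1\le j<M_i$,
$$\frac{\|\hat x_{e,j}\|_4}{j!}\le\Big(\frac{C\,2^{i(s+1/2)}M_i}{j}\Big)^j\le e^{C(1+i)M_i}.$$
By (F4), $\int|\hat\varrho_e|$ has $L_4$-norm at most $e^{C(1+i)M_i}$. By independence and (6.5), the product of these integrals over one cell has $L_4$-norm at most $e^{C\tau k}$.

For a set $\mathcal J$ of cells, let $z^{\mathcal J}$ be $z$ with the coordinates of all other cells set to zero. Put
$$\Psi_{\mathcal J}(z)=\sum_{\mathcal J'\subset\mathcal J}(-1)^{|\mathcal J\setminus\mathcal J'|}\,\Psi(z^{\mathcal J'}).$$
Then $\Psi=\sum_{\mathcal J}\Psi_{\mathcal J}$, and $\Psi_{\mathcal J}=0$ for $|\mathcal J|>d$ because $\Phi$ has order $d$. At most $(K+1)^d$ terms remain, and each is bounded by $2^dS$.

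In the integral of $\Psi_{\mathcal J}$, the factors belonging to other cells integrate to $1$. So the integral in the definition of $\hat\Phi$ has $L_2$-norm at most $(2K+2)^d\|S\|_4\,e^{C\tau dk}$. Together with (6.6), this completes the proof. ∎

We also need a plug-in bound. Let $h_-$ be the smallest dyadic length with $k(h_-)\ge1$. Project the data on the polynomials of degree less than $s$ on each dyadic interval of length $h_-$, and let $\hat g$ be the piecewise $r$-th derivative.

On each such interval, the bias of $\hat g$ is $O(h_-^\beta)$. The noise is at most $Ch_-^\beta$ times the norm of a standard Gaussian vector of fixed dimension. Thus, for regular $\Phi$ and $|I|=H>\max(w,h_-)$,
$$\mathbb E|\Phi(\hat g)-\Phi(g)|\le C\Big[h_-^\beta\sqrt{1+\log(H/h_-)}\Big]_I.\tag{6.7}$$

### 6.4 Proof of Theorem 3.1: upper bounds

Let $\rho_n$ denote the upper rate in Theorem 3.1. We first estimate $Q=Q_E(g)$ with expected error at most $C\rho_n$, uniformly in $E$ and $m$.

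Put $\ell=c_0\log n$, where $c_0$ is a small constant. Let $h_+$ be the largest dyadic length with $k(h_+)\le\ell$, and write $k_+=k(h_+)$. Let $w$ be the largest dyadic length not exceeding $h_+k_+^{-1/(\beta-1)}$. Set
$$\delta(h)=\frac{h^\beta}{k(h)}=\frac{1}{nh^{s+r+1}},\qquad \eta_+=\delta(h_+)\,h_+^{-1/p}\asymp\frac1{\log n}\Big(\frac{\log n}n\Big)^\gamma.$$
For each length $H\ge w$, we construct estimators $\hat F_I$ with bias at most $C[\varepsilon_H]_I$. We put $\eta_H=\varepsilon_HH^{-1/p}$.

**Short intervals.** For $w\le H\le h_+$, apply Lemma 6.3 with $h=h_+$ and $d=1$. The extra condition at $H=w$ holds by the choice of $w$. We obtain
$$\varepsilon_H=Hh_+^{\beta-1}/k_+,\qquad \eta_H=\eta_+(H/h_+)^{1-1/p}.$$

When $p=1$, no length other than $H=w$ is needed. Indeed, $F_I(g)=0$ for $|I|>w$, because $g$ is continuous and so $a=b$ when $c=0$. We then estimate these terms by zero and put $\eta_H=0$ for $H>w$.

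**Long intervals.** Let $p>1$ and $H=2^jh_+$ with $j\ge1$. Take
$$u=\Big\lceil\frac j{4s+1}+\log_2(j+1)\Big\rceil,\qquad h=2^{-u}h_+,\qquad K=H/h=2^{j+u}.$$
With $\tau=1+\log K\le Cj$, we have
$$\tau^2\sqrt K\,k(h)=\tau^2k_+\,2^{(j-u(4s+1))/2}\le C\ell,\qquad \delta(h)\le Cj^C\,2^{j/p_*}\,\delta(h_+).\tag{6.8}$$
Define $j_*$ by $2^{j_*}=k_+^{(4s+1)/(2s+1)}$. Then
$$h_-^\beta\asymp\delta(h_-)\asymp2^{j_*/p_*}\,\delta(h_+).$$

If $h<h_-$, use the plug-in estimator and (6.7). In this case $\delta(h_-)\le\delta(h)$ and $\log(H/h_-)\le Cj$.

If $h\ge h_-$, then $j\le j_*$. Split $F_I$ by Lemma 6.2, and estimate $\Phi_1$ by Lemma 6.3 with cell length $h$. For $\Phi_2$, put $h'=h/K$.

* If $h'\ge h_-$, apply Lemma 6.3 with cell length $h'$ and the trivial order $K^2$. Note that $K^2k(h')\le k(h)$.
* If $h'<h_-$, use (6.7). Note that $h_-^\beta\le C\delta(h')$ and $\log(H/h_-)\le2\tau$.

Since $\delta(h')\le K^{2s+1}\delta(h)$, the factor $K^{-p(2s+1)}$ reduces the bias of this term to $C[\tau^2\delta(h)]_I$.

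In all cases, we may therefore take
$$\varepsilon_H=Cj^C\,2^{\min(j,j_*)/p_*}\,\delta(h_+).$$
By (6.8), every term estimated by Lemma 6.3 has standard deviation at most $e^{C\ell}[\varepsilon_H]_I$. The constant in the exponent does not depend on $c_0$.

**Summation.** Lemma 6.1(c), with the inequalities of Hölder and Minkowski, gives
$$\sum_{|I|=H}[\varepsilon_H]_I\le\eta_H(Q+\eta_H)^{p-1},\qquad \Big(\sum_{|I|=H}[\varepsilon_H]_I^2\Big)^{1/2}\le H^{\min(1/p,\,1/2)}\,\eta_H(Q+\eta_H)^{p-1}.$$
The first inequality controls the biases and the plug-in errors.

Lemma 6.3 was used only for $H\le n^{-1/(2s+1)}(\log n)^C$. At a given length, its estimators form independent groups, each of size at most $h_+/w\le(\log n)^C$. By the second inequality, their sum has standard deviation at most
$$n^{Cc_0}(\log n)^C\,H^{\min(1/p,\,1/2)}\,\eta_H(Q+\eta_H)^{p-1}.$$
We fix $c_0$ so small that this is at most $\eta_H(Q+\eta_H)^{p-1}$ for large $n$.

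Put $\hat F=\sum_I\hat F_I$ and $\eta=\sum_H\eta_H$. By (6.2),
$$\mathbb E|\hat F-Q^p|\le C\eta(Q+\eta)^{p-1}.$$
For $p=1$ we have $\eta=\eta_+$. For $p>1$,
$$\eta\le C\eta_+\Big(1+\sum_{j\ge1}j^C\,2^{\min(j,j_*)/p_*-j/p}\Big).$$
If $p<p_*$, the sum is bounded. If $p\ge p_*$, it is at most $Cj_*^C\,2^{j_*(1/p_*-1/p)}$. Here $j_*\asymp\log\log n$, and
$$\eta_+\,2^{j_*(1/p_*-1/p)}\asymp n^{-\gamma}(\log n)^{-2/p}.$$
Thus $\eta\le C\rho_n$ in both cases.

For $x,y\ge0$, we have $|x-y|\,y^{p-1}\le|x^p-y^p|$ and $|x-y|^p\le|x^p-y^p|$. Use the first inequality when $y\ge\eta$ and the second otherwise. For a random variable $X\ge0$, this gives
$$\mathbb E|X^p-y^p|\le C\eta(y+\eta)^{p-1}\ \Longrightarrow\ \mathbb E|X-y|\le C'\eta.\tag{6.9}$$
Hence $\max(\hat F,0)^{1/p}$ estimates $Q_E(g)$ with expected error at most $C\rho_n$. By (6.1), this settles $\mathrm{Pers}^\downarrow_p$.

**The other two functionals.** Put
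$$G(f,x)=\big(Q_{[0,x]}(f)^p+Q_{[x,1]}(-f)^p\big)^{1/p}.$$
Suppose that $x$ maximizes $f$. Then the downward crossings to the left of $x$ and the upward crossings to its right together count all high runs except the one containing $x$. So $G(f,x)$ is the same for every maximizer $x$, and for $f=g$ it equals $\mathrm{Pers}^\circ_p(g)$.

Compute $\hat g$ from the third copy. Its expected sup-norm error is at most $Ch_-^\beta\sqrt{\log n}=o(\rho_n)$. A near-maximizer $\hat x$ of $\hat g$ therefore has a deficit $\varepsilon=\max g-g(\hat x)$ with mean $o(\rho_n)$.

Raise the value of $g$ at the single point $\hat x$ by $\varepsilon$. This makes $\hat x$ a maximizer and keeps the old ones. By Lemma 6.1(b), (c) and (6.9), it changes each $G(\cdot,x)$ by at most $C\varepsilon$. Hence
$$|G(g,\hat x)-\mathrm{Pers}^\circ_p(g)|\le C\varepsilon.$$
Conditionally on $\hat x$, we estimate the two terms of $G(g,\hat x)$ as above. Finally,
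$$\mathrm{Pers}_p(g)^p=\mathrm{Pers}_p^\circ(g)^p+(\max g-\min g)^p,$$
and $\hat g$ estimates the range with expected error $o(\rho_n)$. ∎

### 6.5 Proof of Theorem 3.1: lower bounds

**A family of curves.** We choose a smooth $\psi$, compactly supported in $(0,1)$, such that
$$\varphi=\psi^{(r)}=\varphi_0+\sum_{i=1}^ra_i\varphi_i,\qquad |a_i|\le1/2.$$
Here the $\varphi_i$ are non-negative unimodal bumps of height $1$ with disjoint supports, and $\varphi_0=1$ on an interval $J_0$.

To construct $\psi$, let $\varphi_1,\dots,\varphi_r$ be translates of one bump. Their matrix of moments of orders $0,\dots,r-1$ is invertible, by the Vandermonde determinant. So the $a_i$ can be chosen to make these moments of $\varphi$ vanish, and then the $r$-fold primitive has compact support. The $a_i$ are small when $\varphi_0$ is narrow. Write $\min\varphi=-\kappa$, where $0\le\kappa\le1/2$.

Given $h$ and $K$, put $H=Kh/|J_0|$ and $\Lambda=8K$. Place $\lfloor1/H\rfloor$ consecutive blocks of length $H$ in $[0,1]$, and set $m=0$ outside them. On a block with left endpoint $y$, cut the *plateau* $y+HJ_0$ into $K$ cells of length $h$, with left endpoints $y_1,\dots,y_K$. Set
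$$m(x)=a_0\Big\{\Lambda h^\beta H^r\,\psi\Big(\frac{x-y}H\Big)+h^s\sum_{j=1}^K\theta_j\,\psi\Big(\frac{x-y_j}h\Big)\Big\},\qquad|\theta_j|\le2.$$
Since $\Lambda(h/H)^\beta\le8$, this function lies in $\Sigma(s,L)$ for a small constant $a_0$.

The vectors $\theta$ of different blocks will be independent and identically distributed. The projections on the small bumps are sufficient statistics. After known terms are subtracted, they are independent $N(A\theta_j,1)$ variables, where $A^2=a_0^2\,k(h)\int\psi^2$.

We now describe the barcode of $g/(a_0h^\beta)$. This function attains its global minimum $-\kappa\Lambda$ at the same position in every block. Cutting at these points splits the barcode into the barcodes of the resulting segments. The two end segments contribute $O(\Lambda^p)$ to the sum of $p$-th powers. Every other segment contains exactly one plateau.

In such a segment, the super-level sets at levels $t\le\Lambda-2$ do not depend on $\theta$, and the one at level $\Lambda-2$ is an interval. So exactly one of the bars born above this level survives, and it lasts until the minimum. The others number at most $CK$ and have length at most $4$. The segment therefore contributes
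$$\Gamma(\theta)=\Big((1+\kappa)\Lambda+\max_j\max(\theta_j,-\kappa\theta_j)\Big)^p+c_1\Lambda^p+\Gamma_0(\theta),\qquad0\le\Gamma_0\le CK,\tag{6.10}$$
where $c_1\ge0$ is a constant. When $K=1$, scaling shows that $\Gamma_0(\theta)=c_\pm|\theta|^p$ according to the sign of $\theta$, with $c_\pm\ge0$.

**Reduction to one block.** In both constructions below, $1/H\ge n^c$, while $K$ and a parameter $1/\varpi$ are at most powers of $\log n$. We find two laws for $\theta$ with the following properties:

1. The means of $\Gamma(\theta)$ differ by at least $c\varpi\Lambda^{p-1}$.
2. The resulting laws of the statistics of one block are within $n^{-2}$ in $L_1$.

By the second property, the total variation distance between the two laws of the full data tends to zero.

Since $\Gamma\asymp\Lambda^p$, Chebyshev's inequality shows that $\mathrm{Pers}_p(g)^p$ has relative fluctuations $O_{\mathbb P}(\sqrt H)$ under each prior. These are negligible compared with the relative gap $c\varpi/\Lambda$ given by the first property. Hence $\mathrm{Pers}_p(g)$ concentrates at two values separated by at least
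$$c\,\varpi\,h^\beta H^{-1/p}.\tag{6.11}$$
Every estimator therefore errs by a quarter of (6.11) with probability at least $1/2-o(1)$, for some $m$.

The numbers of bars containing $[t,t+c]$ differ by at most one among our three barcodes, and only when $\min g\le t\le\max g-c$. So the three functionals differ by at most $\max g-\min g=O(\Lambda h^\beta)$. This is negligible compared with (6.11), and the conclusion holds for all three.

We will use the following bound. Suppose that two laws on an interval of length $2$ have equal moments up to order $M$. Then the corresponding mixtures of $N(A\theta,1)$ are within
$$2A^{M+1}/\sqrt{(M+1)!}\tag{6.12}$$
in $L_1$. This follows from Taylor's formula, since the $j$-th derivative of the normal density has $L_1$-norm at most $\sqrt{j!}$.

**The first construction, for all $p$.** Take $K=1$ and $M=\lceil2\log n\rceil$. Choose $h$ so that $A=\sqrt M/10$. Then $H\asymp h\asymp(\log n/n)^{1/(2s+1)}$.

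By (6.10), $\Gamma$ is a fixed function on $[-1,1]$. It equals a positive multiple of $|\theta|$ plus a $C^1$ function. By (F2), there are two laws with equal moments up to order $M$ that satisfy the first property with $\varpi=1/M$. The second property follows from (6.12).

Now (6.11) is of order $(\log n/n)^\gamma/\log n$. This proves the lower bound in (i).

**The second construction, for $p>2$.** Choose $h\asymp n^{-1/(2s+1)}$ so that $A=1$. Put
$$M'=\lceil\log n\rceil,\qquad K=27M'^2+1,\qquad M=\lceil\log K\rceil,\qquad\varpi=M^{-2}.$$
Let $(\pi_0,\pi_1)$ and $(\pi_0',\pi_1')$ be the pairs given by Result 6.1 below, of orders $M$ and $M'$ respectively.

Under hypothesis $\iota\in\{0,1\}$, first draw $z\sim\pi'_\iota$. Given $z$, draw $x_2,\dots,x_K$ independently from $\pi_1+z(\pi_0-\pi_1)$. Set
$$\theta_1=1,\qquad\theta_j=1+\varpi-x_j\quad(2\le j\le K).$$
All the $\theta_j$ are positive. Their maximum is $1+\varpi$ if some $x_j$ equals $0$, and it is $1$ otherwise.

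Under $\iota=0$, we have $z=0$ with probability at least $1/9$. So the maximum is raised with probability at most $8/9$. Under $\iota=1$, we have $z\ge M'^{-2}$. So it is raised with probability at least
$$1-\Big(1-\frac1{9M'^2}\Big)^{K-1}\ge1-e^{-3}>\frac{17}{18}.$$
By (6.10), the means of $\Gamma$ differ by at least $\varpi\Lambda^{p-1}/18-CK$. Since $p>2$ and $\Lambda=8K$, the first property holds for large $n$.

Let $P_0$ and $P_1$ be the laws of the statistic of one cell when $x_j\sim\pi_0$ and $x_j\sim\pi_1$. By (6.12), they are within $K^{-2}$ in $L_1$ for large $n$. Given $z$, the cells $2,\dots,K$ have the joint law
$$\big(P_1+z(P_0-P_1)\big)^{\otimes(K-1)}.$$
This is a polynomial in $z$, and the coefficient of $z^j$ has $L_1$-norm at most $\binom KjK^{-2j}\le K^{-j}$.

The terms with $j\le M'$ have the same mean under $\pi_0'$ and $\pi'_1$. Hence the two block laws are within $\sum_{j>M'}K^{-j}\le n^{-2}$, which is the second property.

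Now (6.11) is of order $n^{-\gamma}(\log n)^{-2/p}(\log\log n)^{-2}$. Since $p_*>2$, this proves the lower bound in (ii). ∎

### 6.6 Proof of Theorem 3.2

We apply the argument for $p=1$ with $r=-1$. Here $f^{(-1)}$ means a primitive of $f$, and $\beta=s+1>1$.

Only intervals of length $w$ occur. On them we take $F_I(f)=\int_I(f')_-$, which is regular for $\|f\|_I=\int_I|f'|$. The coefficient bounds and noise levels in Step 1 of Lemma 6.3 are unchanged. Also $\int_I|\chi_e|\le C\min(1,H/h_i)$, which gives (6.3) and the estimate that follows it. The rest of that proof applies as written for every $s>0$.

The summation in Section 6.4 therefore estimates $\int m_-$ with expected error at most $C\eta_+$, where now $\gamma=s/(2s+1)$. We have $\int|m|=\int m+2\int m_-$, and $\int m$ can be estimated with error $n^{-1/2}$. This proves the upper bound.

For the lower bound, take $m(x)=a_0h^s\sum_j\theta_j\psi(x/h-j)$, with $\lfloor1/h\rfloor$ disjoint smooth bumps. Choose $h$ and $M$ as in the first construction. Then $\int|m|$ is a constant multiple of $h^{s+1}\sum_j|\theta_j|$. Apply (F2) to $\Gamma(\theta)=|\theta|$. By (6.12) and Chebyshev's inequality, we obtain two asymptotically indistinguishable priors under which $\int|m|$ concentrates at values separated by $ch^s/M$. ∎

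### 6.7 An auxiliary result

**Result 6.1.** *For every $M\ge2$, there are probability measures $\pi_0$ and $\pi_1$ with equal moments up to order $M$ and the following properties. The measure $\pi_1$ is supported in $[M^{-2},1]$. The measure $\pi_0$ is supported in $\{0\}\cup[M^{-2},1]$, and $\pi_0(\{0\})\ge1/9$.*

*Proof.* By (F3), every polynomial $P$ of degree at most $M$ satisfies
$$|P(0)|\le\Big(\frac{M+1}{M-1}\Big)^M\sup_{[M^{-2},1]}|P|\le9\sup_{[M^{-2},1]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[M^{-2},1]$, of norm at most $9$, with $\int P\,d\nu=P(0)$ for all such $P$.

Thus $\nu_+$ has the same moments of orders $0,\dots,M$ as the sum of $\nu_-$ and the unit mass at $0$. Their common total mass is at most $9$. Dividing by it gives $\pi_1$ and $\pi_0$, respectively. ∎

## References

[1] Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

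[2] Bobrowski, O., Mukherjee, S. and Taylor, J. E. (2017). Topological consistency via kernel estimation. *Bernoulli* 23.

[3] Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

[4] Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* 30.

[5] Bubenik, P., Carlsson, G., Kim, P. T. and Luo, Z. (2010). Statistical topology via Morse theory, persistence and nonparametric estimation. arXiv:0908.3668.

[6] Bun, M. and Thaler, J. (2015). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inform. and Comput.* 243.

[7] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

[8] Cohen-Steiner, D., Edelsbrunner, H., Harer, J. and Mileyko, Y. (2010). Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10.

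[9] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

[10] Fasy, B. T., Lecci, F., Rinaldo, A., Wasserman, L., Balakrishnan, S. and Singh, A. (2014). Confidence sets for persistence diagrams. *Ann. Statist.* 42.

[11] Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

[12] Henneuse, H. (2024). Persistence diagram estimation of multivariate piecewise Hölder-continuous signals. arXiv:2403.19396.

[13] Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

[14] Kumar, S. and Dhar, S. S. (2023). A novel characterization of structures in smooth regression curves: from a viewpoint of persistent homology. arXiv:2310.19435.

[15] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

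[16] Łochowski, R. M. (2017). On a generalisation of the Banach indicatrix theorem. *Colloq. Math.* 148.

[17] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

[18] Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8.

[19] Sherstov, A. A. (2013). Approximating the AND-OR tree. *Theory Comput.* 9.
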